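# The Optimal Error of Differentially Private Selection using Smooth Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private selection mechanism returns a nearly best outcome among $K$ candidates whose utilities depend on a sensitive database. Chaves et al. proposed Smooth Noisy Max to make the error proportional to the $\beta$-smooth sensitivity of the utility function. We determine the best possible factor of proportionality. For $2\beta\le\varepsilon\le1$ and $\delta\le\varepsilon/100$, under $(\varepsilon,\delta)$-differential privacy it is

$$\Theta\!\left(\frac{M^{\beta/\varepsilon}-1}{\beta}+\frac{M^{\beta/\varepsilon}}{\varepsilon}\ln\frac KM\right),\qquad M=\min\{K,\varepsilon/\delta\}.$$

A new mechanism, *Smooth Power Max* (SPM), attains this rate, with the optimal leading constant in two asymptotic regimes. At the parameters of Smooth Noisy Max and for $K\le2/\delta$, SPM has a smaller expected-error bound and satisfies pure differential privacy. For much larger $K$, no mechanism meets the guarantee stated for Smooth Noisy Max: its constant $4$ must be replaced by about $6.63$, which SPM attains.

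## 1. Introduction

Differential privacy (DP) limits what a released answer reveals about one record, by requiring nearly the same output distribution on neighboring databases. One of its basic tasks is selection, in which a mechanism must choose a model, a label or an attribute of high utility from a finite set.

The classical selection mechanisms [3, 4, 5] are calibrated to the global sensitivity of the utility function, so their error bounds reflect the worst database. Smooth sensitivity [2] adapts to the actual database. Chaves et al. [1] applied it to selection through Smooth Noisy Max (SNM). Their main result states that, for $\beta=\varepsilon/(2\ln(2/\delta))$, SNM with Laplace noise is $(\varepsilon,\delta)$-DP and has expected error at most $4(\ln K+1)/\varepsilon$ times the $\beta$-smooth sensitivity.

A larger $\beta$ makes the smooth sensitivity smaller, but makes privacy harder to achieve. This paper determines that trade-off.

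#### Problem Statement

Let $\mathcal E=\mathcal E(K,\varepsilon,\delta,\beta)$ be the infimum of the numbers $C$ with the following property. For every utility function with $K$ outcomes and finite smooth sensitivity, some $(\varepsilon,\delta)$-DP mechanism has expected error at most $C$ times the $\beta$-smooth sensitivity, on every database. The mechanism may depend arbitrarily on the utility function. We seek the value of $\mathcal E$ and a mechanism that attains it.

#### Contributions

Our main result is Theorem 5.4, which determines $\mathcal E$ up to universal constants. In detail:

i) We give an $\varepsilon$-DP mechanism that, for any $\beta$-smooth sensitivity bound $S$, has expected error at most
$$\frac{2S(\mathbf x)}{1-\sqrt{\beta/\varepsilon}}\cdot\frac{K^{\beta/\varepsilon}-1}{\beta}.$$
The standard analyses of earlier general methods give the exponent $2\beta/\varepsilon$.

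ii) We extend the mechanism to approximate DP, where the growth in $K$ becomes logarithmic beyond $K=\varepsilon/\delta$.

iii) We prove matching lower bounds for all mechanisms. In two asymptotic regimes, they also match in the leading constant.

iv) At the parameters of [1], we improve both privacy and the expected-error bound when $K\le2/\delta$. We also show that the privacy theorem of [1] fails for large $K$.

Section 2 fixes notation and Section 3 reviews earlier mechanisms. Section 4 presents SPM, and Section 5 proves its optimality. Section 6 applies the results to the setting of SNM, and Section 7 concludes. The longer proofs are in the appendix.

## 2. Preliminaries

A database is a finite multiset of records. The distance $d(\mathbf x,\mathbf y)$ is the size of the symmetric difference, and databases at distance one are *neighbors*.

**Definition 2.1 (Differential privacy [4]).** Two distributions $\mu,\nu$ are *$(\varepsilon,\delta)$-close* if $\mu(Y)\le e^\varepsilon\nu(Y)+\delta$ and $\nu(Y)\le e^\varepsilon\mu(Y)+\delta$ for all events $Y$. A mechanism is $(\varepsilon,\delta)$-DP if its output distributions on neighbors are $(\varepsilon,\delta)$-close. The case $\delta=0$ is called pure DP, or $\varepsilon$-DP.

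Let $\mathcal R$ be a set of $K\ge2$ outcomes. A utility function assigns to each database a vector $u(\mathbf x)=(u(\mathbf x,r))_{r\in\mathcal R}$. The error of an output $\hat r$ is $\xi=\max_r u(\mathbf x,r)-u(\mathbf x,\hat r)$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to every coordinate.

**Definition 2.2 (Local and smooth sensitivity [2, 1]).** Set
$$LS_u(\mathbf x)=\sup_{d(\mathbf x,\mathbf y)=1}\|u(\mathbf x)-u(\mathbf y)\|_\infty,\qquad \mathcal S_{u,\beta}(\mathbf x)=\sup_{\mathbf y}e^{-\beta d(\mathbf x,\mathbf y)}LS_u(\mathbf y).$$
A positive function $S$ is a *$\beta$-smooth bound* if $S\ge LS_u$ and $S(\mathbf x)\le e^\beta S(\mathbf y)$ for all neighbors.

A finite $\mathcal S_{u,\beta}$ is a $\beta$-smooth bound, except in the trivial case where $u$ does not depend on the database.

Throughout, we assume $0<2\beta\le\varepsilon\le1$ and $0\le\delta\le\varepsilon/100$, and write
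$$\gamma=\varepsilon/\beta\ge2,\qquad D=\varepsilon/\delta\in[100,\infty],\qquad M=\min\{K,D\}.$$

We use the decreasing function $\ell(z)=(e^{z-1}/z)^\gamma$ on $(0,1]$. Since $-z\ell'(z)/\ell(z)=\gamma(1-z)$,
$$c^{\gamma(1-z)}\le\frac{\ell(z/c)}{\ell(z)}\le c^{\gamma(1-z/c)}\qquad(c\ge1).\tag{1}$$
For $\kappa\ge0$, let $\rho(\kappa)\ge1$ be the solution of
$$\ln\rho+1/\rho-1=\kappa.$$
Then $\ell(1/\rho(\kappa))=e^{\gamma\kappa}$ and $e^\kappa\le\rho(\kappa)\le e^{\kappa+1}$.

## 3. Private Selection

We review the existing mechanisms and what they give in terms of a smooth bound $S$.

#### Exponential Mechanism, Permute-and-flip and Report-noisy-max

These mechanisms [3, 5, 4] have expected error $O(\Delta u\ln K/\varepsilon)$, where $\Delta u=\sup_{\mathbf x}LS_u(\mathbf x)$ is the global sensitivity. Substituting $S(\mathbf x)$ for $\Delta u$ in the exponential mechanism does not preserve privacy [1].

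#### Local Dampening and Inverse Sensitivity

Local dampening [6] and the inverse sensitivity mechanism [7] run the exponential mechanism on a derived score of sensitivity one. The latter typically returns an outcome that is optimal for a database within distance about $2\ln K/\varepsilon$. Converting this distance to utility through smoothness gives error of order $S(K^{2\beta/\varepsilon}-1)/\beta$.

#### Selection from Private Candidates

Liu and Talwar [8] select among individually private scores, losing a factor of at least two in $\varepsilon$. They derive a smooth sensitivity version of the exponential mechanism, and their framework allows a different sensitivity for each outcome. Under pure DP, combining it with the PolyPlace noise of Hladík and Tětek [9] at budget $\varepsilon/2$ again gives the exponent $2\beta/\varepsilon$.

#### Privately Bounding the Sensitivity

Under approximate DP, one can spend $\varepsilon_1$ on an upper estimate of $S(\mathbf x)$ and then run the exponential mechanism, following [10, Section 3.4]. The typical error has order $S\delta^{-\beta/\varepsilon_1}\ln K/(\varepsilon-\varepsilon_1)$.

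Thus known methods already give order $S\ln K/\varepsilon$ when $\beta=O(\varepsilon/\ln K)$ or $\beta=O(\varepsilon/\ln(1/\delta))$. In that range, our upper bounds improve the constant. For larger $\beta$, they improve the rate.

#### Smooth Noisy Max

SNM [1] adds independent noise proportional to $S(\mathbf x)$ to each utility and returns the maximizer. We discuss its guarantees in Section 6. Yamamoto and Shibuya [11] prove pure DP for a mechanism of the same form. Their analysis pays for the change of scale once per outcome, so it requires $\beta=O(\varepsilon/K)$.

## 4. Smooth Power Max

SPM rescales the utilities by one random factor and passes them to a *rule*. A rule is a measurable map $P$ from vectors $v\in\mathbb R^K$ to distributions on $\mathcal R$ that is unchanged when a scalar is added to $v$.

> **Algorithm 1: Smooth Power Max**
>
> 1. Draw $Z\in(0,1]$ with density proportional to $z^{\gamma-1}e^{-\gamma z}$, or equivalently to $1/(z\ell(z))$.
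> 2. Set $v=\dfrac{\beta Z}{2S(\mathbf x)}\,u(\mathbf x)$.
> 3. Return $\hat r\sim P(v)$. The value $Z$ is not released.

The two random steps have different roles. When $S$ decreases, the rule prevents output probabilities from rising too fast, and the factor $Z$ prevents them from falling too fast. Each step can therefore use the whole budget $\varepsilon$. For numerical queries, Hladík and Tětek [9] also avoid splitting the budget between shifts and changes of scale.

Both of our rules use the increasing convex function
$$k(s)=\begin{cases}e^{\gamma s},&s\le0,\\(1+s)^\gamma,&s\ge0.\end{cases}$$

**Definition 4.1 (Pure rule).** Set $P^{\rm pure}_r(v)=k(v_r-\theta)/K$, where $\theta$ is the unique solution of $\sum_r k(v_r-\theta)=K$.

Normalizing power weights by a shift is familiar from implicitly normalized forecasters [14] and entmax [15].

For $\delta>0$ we add exponential *layers*, indexed by a slope $\lambda$. Each layer has a cap on its total mass.

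**Definition 4.2 (Approximate rule).** Let
$$\lambda_1=1-1/\gamma,\qquad A=2^{-\gamma-1},\qquad N=\frac{\delta K}{4A\beta},\qquad\varphi(s)=\big(e^{\gamma(s-1)}-1\big)_+.$$
For $\lambda\in(0,\lambda_1]$, let $\theta_\lambda(v)$ be the unique solution of $\sum_r\varphi(\lambda(v_r-\theta_\lambda))=N$. Define
$$L_r(v,\theta,\lambda)=A\,\ell(\lambda)\,\varphi\big(\lambda(v_r-\max\{\theta,\theta_\lambda(v)\})\big),$$
$$W_r(v,\theta)=k\Big(\frac{v_r-\theta}2\Big)+\int_0^{\lambda_1}L_r(v,\theta,\lambda)\,\frac{d\lambda}\lambda .$$
Set $P^{\rm apx}_r(v)=W_r(v,\theta)/K$, where $\theta$ solves $\sum_rW_r(v,\theta)=K$.

The integrand vanishes unless $\lambda(v_r-\theta)>1$, so the integral is finite. The sum $\sum_rW_r$ is continuous in $\theta$ and decreases strictly from $\infty$ to $0$, so $\theta$ is well defined. The mass of a layer is
$$\sum_rL_r(v,\theta,\lambda)=A\,\ell(\lambda)\min\Big\{N,\ \sum_r\varphi(\lambda(v_r-\theta))\Big\}.\tag{2}$$

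Like SNM, Algorithm 1 reads only $u(\mathbf x)$ and $S(\mathbf x)$. The pure rule requires one monotone root search, with $O(K)$ operations per evaluation. Our guarantees assume exact arithmetic.

### 4.1. Privacy Guarantees

Privacy rests on the following one-sided property of the rule.

**Definition 4.3.** A rule is *$\delta$-stable* if, whenever $0\le h\le\beta$, $1\le c\le e^h$ and $cv\le v'\le cv+h$,
$$P(v')(Y)\le e^{\gamma h}P(v)(Y)+\delta\cdot\mathbf 1[c>1]\qquad\text{for all }Y\subseteq\mathcal R.$$

**Lemma 4.4.** The pure rule is $0$-stable, and the approximate rule is $\delta$-stable.

**Theorem 4.5.** For every $\beta$-smooth bound $S$, SPM is $\varepsilon$-DP with the pure rule and $(\varepsilon,\delta)$-DP with the approximate rule.

*Proof.* Both statements are proved in Appendix A.1.

### 4.2. Utility Analysis

Associate with the two rules the numbers
$$G^{\rm pure}=K^{1/\gamma}-1,\qquad G^{\rm apx}=\rho\Big(\frac{\ln(6D)}\gamma\Big)\Big(3+\frac{\ln(1+K/D)}\gamma\Big).$$

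**Theorem 4.6.** Run SPM with either rule, and let $G$ be the corresponding number. For every database $\mathbf x$ and every $t>0$:

(i) $\displaystyle\Pr\Big[\xi\ge\frac{2S(\mathbf x)}\beta\,\rho(t/\gamma)\,(G+2t/\gamma)\Big]\le2e^{-t}$;

(ii) $\displaystyle\mathbb E\,\xi\le\frac{2S(\mathbf x)}{1-\gamma^{-1/2}}\cdot\frac G\beta$.

*Proof.* See Appendix A.2.

For the pure rule, the proofs of both theorems use only $0<\beta<\varepsilon$. Taking $S=\Delta u$ and $\beta\to0$ in (ii) recovers the bound $2\Delta u\ln K/\varepsilon$ of the exponential mechanism.

## 5. Optimality

A mechanism tailored to $u$ can use much more than $u(\mathbf x)$ and $S(\mathbf x)$. The first lemma removes this advantage in the worst case. In it, $\mu_t(a)$ acts as the output distribution for utilities $a$ and sensitivity $e^{\beta t}$.

**Lemma 5.1.** There are distributions $\mu_t(a)$ on $\mathcal R$, for integers $t\ge0$ and $a\in\mathbb R^K$, such that:

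(i) $\mu_t(a)$ and $\mu_{t+1}(b)$ are $(\varepsilon,\delta)$-close whenever $\|a-b\|_\infty\le e^{\beta t}$;

(ii) $\mathbb E_{r\sim\mu_0(a)}[\max_j a_j-a_r]\le\mathcal E$ for every $a$.

We derive two lower bounds from it. The first is a packing argument in the style of [12].

**Proposition 5.2.** We have $\mathcal E\ge1/(10\varepsilon)$. Moreover, for $2\le w\le\ln M$,
$$\mathcal E\ge(1-2e^{1-w})\Big(1-\frac w{\ln M}\Big)e^{-(w+1)/\gamma}\cdot\frac{2(M^{1/\gamma}-1)}\beta .$$

This bound stops growing at $K=D$. The second bound continues beyond that point. Like the selection lower bound of Steinke and Ullman [13], it uses a random instance with independent coordinates.

**Proposition 5.3.** Let $\delta>0$, $\alpha>0$, $0<f<1$ and $0<\omega\le K/D$. Suppose that $0\le\Delta_t\le\min\{2e^{\beta t},4\varepsilon/\alpha\}$ for all $t\ge0$, and that the numbers
$$\pi_t=\exp\sum_{i<t}\big(\varepsilon-(1-f)\alpha\Delta_i\big)$$
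have a finite sum. Then
$$\mathcal E\ge\frac1\alpha\ln\frac K{\omega D}\cdot\Big(1-e^{-\omega}-(11+1/f)\,\delta\sum_{t\ge0}\pi_t\Big).$$

*Proof.* These three statements are proved in Appendix A.3.

**Theorem 5.4 (Optimal error).** Let $K\ge2$, $0<2\beta\le\varepsilon\le1$ and $0\le\delta\le\varepsilon/100$.

(i) With universal implied constants,
$$\mathcal E=\Theta(\Psi),\qquad\Psi=\frac{M^{\beta/\varepsilon}-1}\beta+\frac{M^{\beta/\varepsilon}}\varepsilon\ln\frac KM .$$

(ii) If $\gamma\to\infty$ and $K\to\infty$ with $K\le D$, which includes pure DP, then
$$\mathcal E=(2+o(1))\,\frac{K^{\beta/\varepsilon}-1}\beta .$$

(iii) If $\gamma\to\infty$, $(\ln D)/\gamma\to\kappa\in(0,\infty)$ and $(\ln K)/\gamma\to\infty$, then
$$\mathcal E=(2\rho(\kappa)+o(1))\,\frac{\ln K}\varepsilon .$$

In each case, SPM attains the upper bound.

*Proof. Upper bounds.* Those in (ii) and (iii) follow directly from Theorems 4.5 and 4.6. For (i), note that
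$$\Psi=\frac1\varepsilon\int_0^{\ln K}\min\{e^s,D\}^{1/\gamma}ds,\qquad\frac{G^{\rm pure}}\beta=\frac1\varepsilon\int_0^{\ln K}e^{s/\gamma}ds.$$
If $K\le e^\gamma D$, then $G^{\rm pure}/\beta\le e\Psi$. Otherwise $\ln(K/D)>\gamma\ge2$, and
$$\frac{G^{\rm apx}}\beta\le e(6D)^{1/\gamma}\,\frac{3\gamma+\ln(1+K/D)}\varepsilon=O(\Psi).$$

*Lower bound in (i).* If $M\ge e^4$, Proposition 5.2 with $w=2$ shows that the first term of $\Psi$ is $O(\mathcal E)$. If $M<e^4$, that term is at most $M^{1/2}\ln M/\varepsilon=O(1/\varepsilon)$, which is again $O(\mathcal E)$.

The second term vanishes unless $K>D$. In that case let $t_0=\lfloor\ln(D/100)/\varepsilon\rfloor$. Apply Proposition 5.3 with
$$f=\tfrac12,\qquad\omega=1,\qquad\alpha=2\varepsilon e^{-\beta t_0},\qquad\Delta_t=2e^{\beta t_0}\mathbf 1[t\ge t_0].$$
Then $\pi_t=e^{\varepsilon(t_0-|t-t_0|)}$, so $13\delta\sum_t\pi_t\le52e^{\varepsilon t_0}/D\le0.52$. Also $e^{\beta t_0}\ge(D/(100e))^{1/\gamma}\ge D^{1/\gamma}/17$. Hence
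$$\mathcal E\ge\frac{\ln(K/D)}{10\alpha}\ge\frac{D^{1/\gamma}\ln(K/D)}{340\,\varepsilon}.$$

*Lower bound in (ii).* Apply Proposition 5.2 with $w=\sqrt{\min\{\gamma,\ln K\}}$.

*Lower bound in (iii).* Fix $z\in(1/\rho(\kappa),1)$, $f\in(0,1/2]$ and $\omega>0$. Take
$$\alpha=\frac{z\varepsilon}{2(1-f)},\qquad\Delta_t=2\min\{e^{\beta t},2/z\}.$$
Then $\alpha\Delta_t\le4\varepsilon$ and $\ln(\pi_{t+1}/\pi_t)=\varepsilon(1-\min\{ze^{\beta t},2\})$. Comparing a decreasing sum with its integral gives
$$\ln\pi_t\le\varepsilon\sum_{i\ge0}(1-ze^{\beta i})_+\le1+\gamma\big(\ln(1/z)+z-1\big).$$
Thus $\pi_t\le e\,\ell(z)$. Once $t\ge\ln(2/z)/\beta$, the terms decay with ratio $e^{-\varepsilon}$. Therefore
$$\delta\sum_t\pi_t\le e\,\big(\gamma\ln(2/z)+3\big)\,\frac{\ell(z)}D\longrightarrow0,$$
because $\ln(1/z)+z-1<\kappa$. Since $\ln D=o(\ln K)$, Proposition 5.3 yields
$$\liminf\frac{\varepsilon\mathcal E}{\ln K}\ge\frac{2(1-f)(1-e^{-\omega})}z.$$
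Let $f\to0$, $\omega\to\infty$ and $z\to1/\rho(\kappa)$. ∎

For example, under pure DP with $\beta=\varepsilon/2$, the optimal error is $\Theta(\sqrt K/\varepsilon)$ times the smooth sensitivity. The exponent $2\beta/\varepsilon$ of Section 3 would give $K/\varepsilon$.

## 6. Application — The Setting of Smooth Noisy Max

In this section $\delta>0$ and $\beta=\varepsilon/(2\ln(2/\delta))$. For these parameters, [1, Theorem 4.2, Corollary 4.4 and Theorem 4.8] state that SNM with Laplace noise is $(\varepsilon,\delta)$-DP and that
$$\mathbb E\,\xi\le\frac{4\,\mathcal S_{u,\beta}(\mathbf x)(\ln K+1)}\varepsilon.\tag{3}$$

For moderate $K$, we improve both parts of this statement using the same smooth sensitivity.

**Corollary 6.1.** If $K\le2/\delta$, then SPM with the pure rule is $\varepsilon$-DP and satisfies
$$\mathbb E\,\xi\le\frac{2.6}{1-\gamma^{-1/2}}\cdot\frac{\mathcal S_{u,\beta}(\mathbf x)\ln K}\varepsilon\le\frac{3.9\,\mathcal S_{u,\beta}(\mathbf x)\ln K}\varepsilon.$$

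*Proof.* Here $(\ln K)/\gamma\le1/2$ and $\gamma\ge2\ln200>9$. Use $e^s-1\le1.3s$ on $[0,1/2]$ in Theorem 4.6(ii). ∎

At $\delta=10^{-6}$, the constant is below $3.2$. For large $K$, the statement of [1] must be corrected.

**Corollary 6.2.** Fix $\varepsilon$, and let $\delta\to0$ with $\ln K/\ln(1/\delta)\to\infty$. Then
$$\mathcal E=(2\rho(1/2)+o(1))\frac{\ln K}\varepsilon,\qquad2\rho(1/2)\approx6.63.$$
Eventually, no $(\varepsilon,\delta)$-DP mechanism satisfies (3) for all utility functions, and SNM with Laplace noise is not $(\varepsilon,\delta)$-DP in general.

*Proof.* Theorem 5.4(iii) applies with $\kappa=1/2$, and $2\rho(1/2)>4$. It remains to check that SNM does satisfy (3). Let $Z_r$ be its standard Laplace variables, and let $r^*$ be a best outcome. Its error is at most $(4\mathcal S_{u,\beta}(\mathbf x)/\varepsilon)(\max_rZ_r-Z_{r^*})$. Finally, $\mathbb EZ_{r^*}=0$ and $\mathbb E\max_r|Z_r|=\sum_{i\le K}1/i\le\ln K+1$. ∎

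The privacy proof in [1] fixes the scaled noise of the other $K-1$ outcomes and integrates it against the same law on both databases. This step is invalid, because that law depends on the database through the smooth sensitivity.

## 7. Conclusion

We determined the optimal expected error of private selection in terms of smooth sensitivity, for $2\beta\le\varepsilon\le1$ and $\delta\le\varepsilon/100$. It grows like $(K^{\beta/\varepsilon}-1)/\beta$ until $K=\varepsilon/\delta$, and logarithmically afterwards. SPM attains this rate from the same inputs as SNM.

Our optimality statements concern the worst utility function, and we have not evaluated SPM experimentally. Two questions remain open. One is the leading constant outside the regimes of Theorem 5.4(ii) and (iii). The other is the optimal error when each outcome has its own smooth bound.

## Appendix A. Smooth Power Max proofs

### A.1. Privacy proof

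For $1\le c\le e^h$ and every real $s$,
$$k(cs)-1\ge c\,(k(s)-1),\qquad k(cs+h)\le e^{\gamma h}k(s).\tag{4}$$
The first inequality follows from convexity and $k(0)=1$. For $s\ge0$, the second follows from $1+h+cs\le e^h(1+s)$. For $s<0$, it follows from $cs\le s$ and the fact that $\ln k$ is $\gamma$-Lipschitz.

**Proof of Lemma 4.4.** Take $h,c,v,v'$ as in Definition 4.3. Let $\theta,\theta'$ be the normalizing shifts of $v,v'$ for the rule under consideration, and put $s_r=v_r-\theta$.

*Pure rule.* By (4),
$$\sum_rk(v'_r-c\theta)\ge\sum_rk(cs_r)\ge K+c\Big(\sum_rk(s_r)-K\Big)=K.$$
Hence $\theta'\ge c\theta$, and $k(v'_r-\theta')\le k(cs_r+h)\le e^{\gamma h}k(s_r)$ for every $r$.

*Approximate rule, step 1: $\theta'\ge c\theta$.* Let $F=\sum_rk(s_r/2)$, so that the layers at $(v,\theta)$ have total mass $K-F$. By (4),
$$\sum_rk\big((v'_r-c\theta)/2\big)\ge K+c(F-K).$$
For $\lambda\le\lambda_1$ we have $\gamma(1-\lambda)\ge1$, so (1) gives $\ell(\lambda/c)\ge c\,\ell(\lambda)$. With (2) and $v'\ge cv$, this yields
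$$\sum_rL_r(v',c\theta,\lambda/c)\ge c\sum_rL_r(v,\theta,\lambda).$$
The measure $d\lambda/\lambda$ is invariant under scaling. Hence
$$\sum_rW_r(v',c\theta)\ge K+c(F-K)+c(K-F)=K,$$
which gives $\theta'\ge c\theta$.

*Step 2: the first term and the layers below $\lambda_1/c$.* We claim that, for each $r$,
$$k\Big(\frac{v'_r-\theta'}2\Big)+\int_0^{\lambda_1/c}L_r(v',\theta',\lambda')\frac{d\lambda'}{\lambda'}\le e^{\gamma h}W_r(v,\theta).\tag{5}$$
Put $b=cs_r+h$. By step 1, $v'_r-\theta'\le b$, so the integrand vanishes unless $\lambda'b>1$. If $s_r\le0$, then $b\le1/2$ and the integral is zero. In that case (5) follows from $k(b/2)\le k(cs_r/2+h)$ and (4).

Suppose that $s_r>0$, and write $\lambda'=\lambda/c$. Since $v'\ge cv$, we have $\theta_{\lambda'}(v')\ge c\,\theta_\lambda(v)$. Together with step 1, this shows that the argument of $\varphi$ in $L_r(v',\theta',\lambda')$ exceeds the one in $L_r(v,\theta,\lambda)$ by at most $\lambda'h$.

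The function $\ln(1+\varphi)$ is $\gamma$-Lipschitz, and $\gamma\lambda'h\le1$. So for every $\sigma$,
$$\varphi(\sigma+\lambda'h)\le e^{\gamma\lambda'h}\varphi(\sigma)+2\gamma\lambda'h.$$
By (1), $\ell(\lambda')e^{\gamma\lambda'h}\le e^{\gamma h}\ell(\lambda)$. Also $\ell(\lambda')\le(\lambda')^{-\gamma}$. Therefore
$$L_r(v',\theta',\lambda')\le e^{\gamma h}L_r(v,\theta,\lambda)+2A\gamma h\,(\lambda')^{1-\gamma}.$$
The last term is needed only for $\lambda'>1/b$. Its integral against $d\lambda'/\lambda'$ over that range is at most
$$\frac{2A\gamma h\,b^{\gamma-1}}{\gamma-1}\le\frac{\gamma h}2\Big(\frac b2\Big)^{\gamma-1}\le\frac h2\,k'(b/2).$$
Convexity and (4) give
$$k(b/2)+\frac h2k'(b/2)\le k(cs_r/2+h)\le e^{\gamma h}k(s_r/2).$$
This proves (5).

*Step 3: the remaining layers.* The interval $(\lambda_1/c,\lambda_1]$ is empty when $c=1$. In general, $\ell(\lambda_1)=e^{-1}(1-1/\gamma)^{-\gamma}\le4/e$, so (1) gives $\ell(\lambda_1/c)\le e^\varepsilon\ell(\lambda_1)\le4$. By (2), these layers have total mass at most $4AN\ln c\le\delta K$.

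Summing (5) over $r\in Y$, adding this mass and dividing by $K$ proves $\delta$-stability. ∎

**Proof of Theorem 4.5.** Let $\mathcal A$ denote SPM with a $\delta$-stable rule, where $\delta=0$ for the pure rule. Let $\mathbf x,\mathbf y$ be neighbors, labeled so that $c=S(\mathbf x)/S(\mathbf y)\in[1,e^\beta]$. Note that $\|u(\mathbf x)-u(\mathbf y)\|_\infty\le S(\mathbf y)$.

For the first direction, use the same $Z$ on both databases. The vectors $v$ for $\mathbf x$ and $v'$ for $\mathbf y$ satisfy $\|v'-cv\|_\infty\le\beta/2$. Apply stability to $v$ and $v'+\beta/2$ with $h=\beta$, and average over $Z$. This gives
$$\Pr[\mathcal A(\mathbf y)\in Y]\le e^\varepsilon\Pr[\mathcal A(\mathbf x)\in Y]+\delta.$$

For the other direction, compare equal values of $\tau=Z/S(\cdot)$. On $\mathbf x$, its density is $q_{\mathbf x}(\tau)=C/(\tau\ell(\tau S(\mathbf x)))$ on $(0,1/S(\mathbf x)]$, where $C$ depends only on $\gamma$. This interval lies inside the support of $q_{\mathbf y}$. Fix $\tau$ in it and put $z'=\tau S(\mathbf y)\le1$. By (1),
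$$q_{\mathbf x}(\tau)\le e^{\varepsilon(1-z')}q_{\mathbf y}(\tau).$$
The vectors $\beta\tau u(\mathbf x)/2$ and $\beta\tau u(\mathbf y)/2$ differ by at most $\beta z'/2$ in each coordinate. After a shift, stability with $c=1$ and $h=\beta z'$ gives
$$P(\beta\tau u(\mathbf x)/2)(Y)\le e^{\varepsilon z'}P(\beta\tau u(\mathbf y)/2)(Y).$$
Multiplying the last two inequalities and integrating over $\tau$ yields $\Pr[\mathcal A(\mathbf x)\in Y]\le e^\varepsilon\Pr[\mathcal A(\mathbf y)\in Y]$. ∎

### A.2. Utility proof

**Proof of Theorem 4.6.** Fix $v$, let $s_r=v_r-\theta$ and $X=\max_rs_r$, and let $g=X-s_{\hat r}$. We first show that
$$\mathbb E\,g\le G,\qquad\Pr[g\ge G+2t/\gamma]\le e^{-t}.\tag{6}$$
Under either rule, an outcome with $s_r\le0$ has probability at most $e^{\gamma s_r/2}/K$. Thus
$$\Pr[s_{\hat r}\le-2t/\gamma]\le e^{-t}.\tag{7}$$

*Pure rule.* From $k(X)\le K$ we get $X\le G^{\rm pure}$. Since $\gamma s\ge\ln k(s)$ and the entropy of $P$ is at most $\ln K$,
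$$\gamma\,\mathbb E\,s_{\hat r}\ge\sum_rP_r\ln(KP_r)\ge0.$$
Together with (7), this proves (6).

*Approximate rule.* Let $B=1+\ln(1+N)/\gamma$, so that $\varphi(B)=N$, and let $\rho_0=\rho(\ln(6D)/\gamma)$. We claim that $X\le\rho_0B$.

Otherwise $\lambda_0=B/X$ satisfies $\ell(\lambda_0)>6D>\ell(\lambda_1)$, so $\lambda_0<\lambda_1$. By (2), every layer $\lambda\in[\lambda_0,\lambda_1]$ has mass $AN\ell(\lambda)$. Using $-\ell'(\lambda)\le\gamma\ell(\lambda)/\lambda$ and $AN/\gamma=K/(4D)$, we obtain the contradiction
$$K\ge AN\int_{\lambda_0}^{\lambda_1}\ell(\lambda)\frac{d\lambda}\lambda\ge\frac K{4D}\big(\ell(\lambda_0)-\ell(\lambda_1)\big)>\frac K{4D}\Big(6D-\frac4e\Big)>K.$$

Next, $N=\gamma2^{\gamma-1}K/D\le e^\gamma K/D$. Hence $B\le2+\ln(1+K/D)/\gamma$ and $X\le G^{\rm apx}-1$. By (7), $\mathbb E[-s_{\hat r}]\le2/\gamma\le1$. This proves (6).

*The random scale.* For $y,z\in(0,1]$, the inequality $(1-y)(1-z)\ge0$ gives $\ell(yz)\ge\ell(y)\ell(z)$. Let $I=\int_0^1dz/(z\ell(z))$. Then
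$$\Pr[Z\le y]=\frac1I\int_0^1\frac{dz}{z\ell(yz)}\le\frac1{\ell(y)}.$$
In particular, $\Pr[1/Z\ge\rho(t/\gamma)]\le e^{-t}$.

Now let $J=\int_0^1dz/(z^2\ell(z))$. Integrating the derivative of $1/(z\ell(z))$ over $(0,1]$ gives $1=(\gamma-1)J-\gamma I$. Substituting $z=e^{-w}$ and using $w-1+e^{-w}\le w^2/2$ gives $I\ge\int_0^\infty e^{-\gamma w^2/2}dw\ge\gamma^{-1/2}$. Therefore
$$\mathbb E[1/Z]=\frac JI\le\frac{\gamma+\sqrt\gamma}{\gamma-1}=\frac1{1-\gamma^{-1/2}}.$$

Finally, $\xi=2S(\mathbf x)g/(\beta Z)$, and (6) holds conditionally on $Z$. A union bound gives (i), and taking expectations gives (ii). ∎

### A.3. Lower bound proofs

**Proof of Lemma 5.1.** Theorems 4.5 and 4.6 show that $\mathcal E$ is finite. The conditions of the lemma are closed conditions on a product of simplices, which is compact. It therefore suffices to satisfy them for $t\le T$ and $a$ in a finite set $V\subset\mathbb R^K$, with $\delta+\zeta$ and $\mathcal E+\zeta$ in place of $\delta$ and $\mathcal E$. Here $T\ge1$, $V$ and $\zeta>0$ are arbitrary.

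We encode the pairs $(t,a)$ as databases. Step 2 uses the mod-2 homology cover of a graph, as in [16], and step 3 uses McShane's extension formula [17].

*Step 1: splitting the utilities by scale.* Let $H$ be the graph on $\{0,\dots,T\}\times V$ that joins $(t,a)$ to $(t+1,b)$ when $\|a-b\|_\infty\le e^{\beta t}$. Give this edge the increment $g=e^{-\beta t}(b-a)\in[-1,1]^K$. The increments generate a free abelian group of finite rank. Choose a box $F$ in this group so large that $|(F+g)\setminus F|\le\zeta|F|/T$ for every increment $g$.

Put $c_0=1$ and $c_j=e^{\beta j}-e^{\beta(j-1)}$ for $j\ge1$, so that $\sum_{j\le t}c_j=e^{\beta t}$. A *state* is a tuple $q=(t,a,w_1,\dots,w_T)$ with $(t,a)\in H$ and $w_j\in F$. We call $t$ its level. Define $w_0(q)$ by $a=\sum_{j=0}^Tc_jw_j$, and let $n_j(q)=(j-t)_+$.

For each edge of $H$ from $(t,a)$ to $(t+1,b)$ with increment $g$, join $q$ to
$$(t+1,\ b,\ w_1+g,\dots,w_t+g,\ w_{t+1},\dots,w_T)$$
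whenever this tuple is a state. Along this edge, $w_0$ changes by $e^{\beta t}g-(e^{\beta t}-1)g=g$.

Thus each $w_j$ changes by at most one in sup norm per edge, and only on edges whose ends both have level at least $j$. On a path from $q$ to $q'$, this excludes the first $n_j(q)$ edges and the last $n_j(q')$ edges. Hence
$$\|w_j(q)-w_j(q')\|_\infty\le\big(\operatorname{dist}(q,q')-n_j(q)-n_j(q')\big)_+.\tag{8}$$
Add a root $o$ and join it to every state by a separate new path. Make these paths long enough that (8) remains true. The resulting graph is finite and connected.

*Step 2: databases.* The records are the edges of this graph. For a state $q$, let $\mathcal D_q$ be the nonempty family of edge sets whose odd-degree vertices are exactly $o$ and $q$.

If $\mathbf x\in\mathcal D_q$ and $\mathbf x'\in\mathcal D_{q'}$ with $q\ne q'$, their symmetric difference has odd degree exactly at $q$ and $q'$. It therefore contains a path between them, and
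$$d(\mathbf x,\mathbf x')\ge\operatorname{dist}(q,q').\tag{9}$$
If $q$ and $q'$ are adjacent, toggling the record $qq'$ is a bijection $\mathcal D_q\to\mathcal D_{q'}$ that sends each database to a neighbor.

*Step 3: the utility function.* For every database $\mathbf y$, define coordinatewise
$$\tilde w_j(\mathbf y)=\min_{q,\ \mathbf x\in\mathcal D_q}\Big\{w_j(q)+\big(d(\mathbf y,\mathbf x)-n_j(q)\big)_+\Big\},\qquad u(\mathbf y)=\sum_{j=0}^Tc_j\tilde w_j(\mathbf y).$$
Each $\tilde w_j$ is $1$-Lipschitz, so $u$ has finite smooth sensitivity.

Suppose that $\mathbf x\in\mathcal D_q$ and $d(\mathbf y,\mathbf x)\le n_j(q)$. The term indexed by $(q,\mathbf x)$ equals $w_j(q)$. For any other index $(q',\mathbf x')$, the triangle inequality and (9) give
$$d(\mathbf y,\mathbf x')-n_j(q')\ge\operatorname{dist}(q,q')-n_j(q)-n_j(q').$$
By (8), that term is at least $w_j(q)$. Hence $\tilde w_j(\mathbf y)=w_j(q)$. In particular, $u(\mathbf x)=a$ for all $\mathbf x\in\mathcal D_q$.

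Now let $q$ have level $0$, let $\mathbf x\in\mathcal D_q$, and let $d(\mathbf x,\mathbf y)=i$. For $j>i$, the function $\tilde w_j$ is constant on $\mathbf y$ and its neighbors. Therefore $LS_u(\mathbf y)\le\sum_{j\le i}c_j\le e^{\beta i}$, and $\mathcal S_{u,\beta}(\mathbf x)\le1$.

*Step 4: averaging.* Take an $(\varepsilon,\delta)$-DP mechanism for $u$ with expected error at most $(\mathcal E+\zeta)\mathcal S_{u,\beta}$. To sample from $\mu_t(a)$, draw $(w_1,\dots,w_T)$ uniformly from $F^T$, draw $\mathbf x$ uniformly from the resulting $\mathcal D_q$, and run the mechanism on $\mathbf x$.

Step 3 gives (ii) with $\mathcal E+\zeta$. For each edge of $H$, the choice of $F$ and the bijections of step 2 couple the two random databases so that they are neighbors with probability at least $1-\zeta$. This gives (i) with $\delta+\zeta$. ∎

**Proof of Proposition 5.2.** Fix an integer $T\ge0$ and choose $r$ with $\mu_T(0)(r)\le1/K$. Let $\sigma_t=\sum_{t\le i<T}e^{\beta i}$. Let $a^t$ equal $\sigma_t$ at coordinate $r$ and $-\sigma_t$ elsewhere. Then $a^T=0$, and at $a^0$ every outcome other than $r$ has error $2\sigma_0$.

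Iterate Lemma 5.1(i) along $a^0,\dots,a^T$. Since $\delta\sum_{i<T}e^{\varepsilon i}\le e^{\varepsilon T}/D$, the distributions $\mu_0(a^0)$ and $\mu_T(0)$ are $(\varepsilon T,e^{\varepsilon T}/D)$-close.

First take $T=\lceil1/\varepsilon\rceil$, so that $\varepsilon T\le2$. Then $\mu_0(a^0)$ misses $r$ with probability at least $e^{-2}/2-1/D\ge1/20$. Since $\sigma_0\ge1/\varepsilon$, Lemma 5.1(ii) gives $\mathcal E\ge1/(10\varepsilon)$.

Next take $T=\lceil(\ln M-w)/\varepsilon\rceil$. Then $\mu_0(a^0)(r)\le e^{\varepsilon T}(1/K+1/D)\le2e^{1-w}$. Moreover,
$$\sigma_0=\frac{e^{\beta T}-1}{e^\beta-1}\ge\frac{e^{(\ln M-w)/\gamma}-1}{\beta e^{1/\gamma}}\ge\Big(1-\frac w{\ln M}\Big)e^{-(w+1)/\gamma}\,\frac{M^{1/\gamma}-1}\beta.$$
The last step uses the identity $e^s-1=s\int_0^1e^{sy}dy$. Lemma 5.1(ii) now gives the second claim. ∎

**Proof of Proposition 5.3.** Fix $T$. Assume first that $\Delta_0,\dots,\Delta_{T-1}$ lie in $\Lambda=\{0,\eta,2\eta,\dots\}$ for some $\eta>0$.

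Let $U^0$ have independent coordinates in $\Lambda$, with $\Pr[U^0_r>y]=e^{-\alpha y}/D$ for $y\in\Lambda$. Let the $I^t_r$ be Bernoulli($f$) variables, independent of each other and of $U^0$. Set
$$U^{t+1}_r=(U^t_r-\Delta_tI^t_r)_+,\qquad m_t=e^{\alpha\Delta_t}.$$
By induction, $\Pr[U^t_r>y]=p_te^{-\alpha y}$ for $y\in\Lambda$, where $p_0=1/D$ and $p_{t+1}=p_t(1-f+f/m_t)\le1/D$.

Using fresh randomness, draw $r_t\sim\mu_t\big(U^t+\frac12\sum_{i<t}\Delta_i\big)$. Consecutive arguments of $\mu$ differ by at most $\Delta_t/2\le e^{\beta t}$ in sup norm. Define
$$Q_t=\Pr[U^t_{r_t}>0],\qquad Y_t=\{r:U^t_r>0,\ I^t_r=1\}.$$
The vector $I^t$ is independent of $(U^t,r_t)$. Applying Lemma 5.1(i) conditionally on $(U^t,I^t)$ therefore gives
$$fQ_t=\Pr[r_t\in Y_t]\le e^\varepsilon\Pr[r_{t+1}\in Y_t]+\delta.\tag{10}$$

Conditionally on $U^{t+1}$, the outcome $r_{t+1}$ is independent of $Y_t$. The coordinates evolve independently, so $\Pr[r\in Y_t\mid U^{t+1}]$ depends only on $U^{t+1}_r$. There are two cases.

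- If $U^{t+1}_r=y>0$, we use $\Pr[U^t_r=y]=m_t\Pr[U^t_r=y+\Delta_t]$. By Bayes' rule and the weighted AM–GM inequality, the conditional probability is
$$\frac f{f+(1-f)m_t}\le f\,m_t^{-(1-f)}.$$
- If $U^{t+1}_r=0$, the conditional probability is
$$\frac{fp_t(1-1/m_t)}{1-p_{t+1}}\le\frac{f\alpha\Delta_t}{0.99D}\le\frac{4f\delta}{0.99}.$$

Substituting in (10) and using $4e/0.99<11$, we obtain
$$Q_t\le e^\varepsilon m_t^{-(1-f)}Q_{t+1}+(11+1/f)\delta.$$
Iterating gives $Q_0\le\pi_T+(11+1/f)\delta\sum_{t<T}\pi_t$.

Let $y_0=\alpha^{-1}\ln(K/(\omega D))\ge0$. Each coordinate of $U^0$ exceeds $y_0$ with probability at least $\omega/K$, so $\Pr[\max_rU^0_r>y_0]\ge1-e^{-\omega}$. If this event occurs and $U^0_{r_0}=0$, the error exceeds $y_0$. Lemma 5.1(ii) therefore gives
$$\mathcal E\ge y_0\Big(1-e^{-\omega}-\pi_T-(11+1/f)\,\delta\sum_{t<T}\pi_t\Big).$$

For general $\Delta_t$, round each one down to $\Lambda$ and let $\eta\to0$ with $T$ fixed. The right side is continuous in $\Delta_0,\dots,\Delta_{T-1}$, so the inequality persists. Letting $T\to\infty$ completes the proof. ∎
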